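# THE DIFFUSION METHOD FOR STOCHASTIC ALGORITHMS WITH DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic algorithms with steps $gn^{-\alpha}$, a smooth bounded update function and a uniformly nondegenerate long-run covariance. The input is stationary and weakly dependent in the causal ($\theta$) sense. We assume either that $\alpha=1$ and $\theta_q=O(q^{-a})$ for some $a>1$, or that $1/2<\alpha\le 1$ and $\theta_q$ decays faster than every power. We prove that the algorithm is almost surely within $o(n^{-\alpha/2})$ of a process whose law on the whole half-line is absolutely continuous with respect to that of the associated diffusion. No stability of the mean ODE is required. The statement can fail when $\alpha\le1/2$. It follows that, under these assumptions, the algorithm converges to no linearly unstable equilibrium or periodic orbit, and to no hyperbolic basic set other than an attractor.

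**AMS Subject Classification:** Primary 62L20; Secondary 60F15, 60H10, 37D20.

**Key words and phrases:** Stochastic approximation, weak dependence, diffusion approximation, absolute continuity, traps, hyperbolic sets.

## 1. INTRODUCTION

Let $(Z_n)$ be the $\mathbb R^d$-valued algorithm

$$Z_{n+1}=Z_n+\gamma_n\big(H(Z_n,X_{n+1})+r_{n+1}\big),\qquad \gamma_n=gn^{-\alpha},\tag{1}$$

where $g>0$, the input $(X_n)_{n\in\mathbb Z}$ is stationary, and $r_n$ is a remainder. All sequences are adapted to a filtration $(\mathcal F_n)$. Put $h(z)=\mathbb EH(z,X_0)$ and $\bar H=H-h$, and let $\varphi_t$ be the flow of the ODE

$$dz/dt=h(z).\tag{2}$$

The ODE method shows that the limit set of a bounded trajectory is connected and chain recurrent for (2); see [2]. Doukhan and Brandière [9] extended it to weakly dependent noise. The method cannot tell which chain recurrent sets are actually reached: sinks, saddles, unstable cycles and horseshoes all remain candidates. The choice among them depends on the fluctuations that (2) discards.

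Our purpose is to show that weakly dependent noise makes no choice that white noise would not make. Define

$$\Gamma(z)=\sum_{k\in\mathbb Z}\mathbb E\,\bar H(z,X_0)\bar H(z,X_k)^T,\qquad \sigma=\Gamma^{1/2},\qquad \gamma(t)=\gamma_{\lfloor t\rfloor},$$

and consider the diffusion

$$dV_t=\gamma(t)\big(h(V_t)\,dt+\sigma(V_t)\,dB_t\big).\tag{3}$$

A direct comparison of (1) and (3) breaks down near a saddle or on a chaotic set, where the flow amplifies each error exponentially. We show that a comparison nevertheless holds for all time, after one absolutely continuous change of law.

The input takes its values in a measurable space $\mathcal X$ equipped with a metric. On $\mathcal X^v$ we use the sum of the distances. Following [8], the input is *$\theta$-weakly dependent* if

$$\big\|\mathbb E\big(f(X_{k+q},\dots,X_{k+q+v-1})\mid\mathcal F_k\big)-\mathbb Ef(X_1,\dots,X_v)\big\|_1\le v\,\mathrm{Lip}(f)\,\theta_q\tag{4}$$

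for all $k$, all $q,v\ge1$ and all bounded measurable Lipschitz $f$, with $\theta_q\downarrow0$. Causal Bernoulli shifts and contracting Markov chains are standard examples, and they need not be mixing. Strongly mixing sequences are covered by taking the discrete metric.

We use the following assumptions.

**A-dep.** *We have $|r_n|\le Cn^{-\rho}$ for constants $C$ and $\rho>1/2$, and (4) holds in one of the two cases:*

*(I) $\alpha=1$, and $\theta_q=O(q^{-a})$ for some $a>1$;*

*(II) $1/2<\alpha\le1$, and $\theta_q=O(q^{-a})$ for every $a$.*

**A-loc.** *$H$ is measurable, and $C^\infty$ in $z$. The function $H$ and each of its $z$-derivatives are bounded and Lipschitz in $x$, uniformly for $z$ in compact sets.*

**A-glob.** *The bounds in A-loc are uniform in $z\in\mathbb R^d$, and $\Gamma(z)\ge cI$ for all $z$ and some $c>0$.*

Diffusion approximations are classical on bounded intervals of ODE time and near a stable point [14]. Almost sure asymptotics near an attractive target are studied in [19], and weak error bounds uniform in time under strong convexity in [11]. We know of no approximation on the whole half-line for a general field $h$, even for independent inputs.

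For martingale noise, the avoidance of unstable equilibria is due to Pemantle [20] and to Brandière and Duflo [7]; Raimond and Tarrès [22] give corrected and stronger statements. Periodic orbits and normally hyperbolic repelling sets are treated in [4], [2], [3], [22]. For saddle points, pathwise stable-set arguments appear in [17], [21]. Our results allow dependent inputs, and they cover hyperbolic sets that lie in no repelling submanifold. In return they need more smoothness than these works, and nondegeneracy in every direction. We do not treat non-causal dependence, or inputs whose law is controlled by the iterates.

Three known ideas enter the proofs. Steering one process towards another and paying by Girsanov's theorem is the principle of asymptotic coupling [12]. The sharper of our two Gaussian approximations combines the Fisher information method of [18], [15], [5] with the local decomposition of [1]; see [10] for locally dependent variables. The volume estimate in the Appendix is a non-autonomous form of arguments in [6], [25].

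Section 2 states the approximation theorem. Section 3 applies it to limit sets, and Section 4 to two classical algorithms. Proofs are in Section 5 and the Appendix.

## 2. APPROXIMATION ON AN INFINITE HORIZON

Start (1) at a time $N\ge1$ from an $\mathcal F_N$-measurable point with $|Z_N|\le R$. Let $\mathbb Q_N$ be the law on $C([N,\infty),\mathbb R^d)$ of the solution of (3) with the same initial distribution. We write $\mathrm{KL}$ for relative entropy.

**THEOREM 2.1.** *Assume A-dep and A-glob. There are $C,\delta>0$, independent of $N$, and a continuous process $(V_t)_{t\ge N}$ on an extension of the probability space, such that*

$$\mathbb P\big(|Z_n-V_n|>n^{-\delta}\sqrt{\gamma_n}\ \text{ for some }n\ge k\big)\le Ck^{-\delta}\qquad(k\ge N),\tag{5}$$

$$\mathrm{KL}\big(\mathrm{law}(V)\,\big|\,\mathbb Q_N\big)\le CN^{-\delta}.\tag{6}$$

*In particular $Z_n-V_n=o(\sqrt{\gamma_n})$ a.s., and the law of $V$ is absolutely continuous with respect to $\mathbb Q_N$.*

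Call a Borel set $A$ of sequences *asymptotic* if $(z_n)\in A$ and $z'_n-z_n=o(\sqrt{\gamma_n})$ imply $(z'_n)\in A$. Events concerning the limit, the limit set or a law of the iterated logarithm are of this kind. We write $\mathbb Q_N(A)$ for the probability that the diffusion, read at integer times, belongs to $A$. Theorem 2.1 and Pinsker's inequality give at once:

**COROLLARY 2.2.** *Assume A-dep and A-glob, and let $A$ be asymptotic. If $\mathbb Q_N(A)=0$, then $\mathbb P(Z\in A)=0$. Moreover, uniformly in $A$,*

$$|\mathbb P(Z\in A)-\mathbb Q_N(A)|\le CN^{-\delta/2}.$$

Thus every almost sure asymptotic property of (3) is inherited by (1). The last bound applies, for instance, to the probability of ending at a given attractor, even when the starting point is on a fractal basin boundary.

The restriction $\alpha>1/2$ is the usual condition $\sum\gamma_n^2<\infty$. It cannot be removed.

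**PROPOSITION 2.3.** *Let $0<\alpha\le1/2$ and $d=2$. There are an i.i.d. input, a function $H$ satisfying A-glob, a starting point and an asymptotic set $A$ such that, with $r_n=0$, we have $\mathbb Q_N(A)=0$ and $\mathbb P(Z\in A)\ge3/4$ for every $N$.*

## 3. UNSTABLE LIMIT SETS

Let $K$ be a compact invariant set of (2). Suppose that it carries a continuous splitting $\mathbb R^d=E_x\oplus E'_x$, invariant under the linearized flow, where $E_x$ has constant positive dimension. Suppose also that, for some $\tau>0$, the map $f=\varphi_\tau$ satisfies

$$\|\nabla f(x)|_{E'_x}\|\;\|(\nabla f(x)|_{E_x})^{-1}\|\le\tfrac12\qquad(x\in K).\tag{7}$$

Put $J(x)=|\det\nabla f(x)|_{E_x}|$. We call $K$ a *trap* if, in addition,

$$\sup_\mu\Big\{\mathrm{ent}(\mu)-\int\log J\,d\mu\Big\}<0.\tag{8}$$

Here $\mu$ runs over the $f$-invariant probabilities on $K$, and $\mathrm{ent}$ is the Kolmogorov–Sinai entropy. The following sets are traps:

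- an equilibrium with an eigenvalue of positive real part;
- a periodic orbit with a Floquet multiplier of modulus greater than one;
- any set of zero topological entropy on which (7) holds and $E$ is uniformly expanded;
- any hyperbolic basic set that is not an attractor.

In the first three cases the entropy vanishes, and $E$ is taken to be the expanded bundle. The last case is a theorem of Bowen and Ruelle [6]: for a basic set of a $C^2$ flow, with $E$ the unstable bundle, the supremum in (8) is nonpositive, and it vanishes exactly for attractors.

**THEOREM 3.1.** *Assume A-dep and A-loc. If $K$ is a trap on which $\Gamma$ is positive definite, there is $\eta>0$ such that*

$$\limsup_n\mathrm{dist}(Z_n,K)\ge\eta\quad\text{a.s.}$$

*Moreover, outside a single null event, $(Z_n)$ converges to no such trap.*

This completes the ODE method for Axiom A fields without cycles, in every dimension.

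**COROLLARY 3.2.** *Assume A-dep and A-loc, with $\Gamma$ positive definite everywhere. Suppose that (2) generates a flow whose chain recurrent set is a finite disjoint union of hyperbolic equilibria and hyperbolic basic sets. Then, a.s. on $\{\sup_n|Z_n|<\infty\}$, the algorithm converges to one of these sets, and that set is an attractor.*

## 4. EXAMPLES OF APPLICATION

**4.1. Robbins–Monro algorithm with additive noise.** Corollary 2.2 also handles sets with no exponential instability.

**PROPOSITION 4.1.** *Assume A-dep and A-loc. Suppose that $\bar H$ does not depend on $z$ and that $\Gamma$ is positive definite. Let $K$ be a compact set of Lebesgue measure zero, with $\operatorname{div}h\ge0$ on a neighbourhood of $K$. Then $\mathbb P(\mathrm{dist}(Z_n,K)\to0)=0$.*

For $h=-\nabla\Phi$, this excludes the flat maximum of $\Phi(z)=-|z|^4$ and the monkey saddle of $\Phi(z)=z_1^3-3z_1z_2^2$. At both points the Hessian vanishes.

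**4.2. Linear regression.** The precision $o(\sqrt{\gamma_n})$ is enough to transfer statements about rates.

**PROPOSITION 4.2.** *Assume A-dep and A-loc. If $\Gamma(z^*)$ is positive definite, then $\limsup_n|Z_n-z^*|/\sqrt{\gamma_n}=\infty$ a.s.*

Take bounded data $X_n=(x_n,y_n)$, the function $H(z,(x,y))=(y-x^Tz)x$ and $\alpha=1$, and let $z^*$ be the regression vector. Under A-dep, if $\Gamma(z^*)$ is positive definite, then $\sqrt n\,(Z_n-z^*)$ is a.s. unbounded. So the almost sure bound (27) of [9] cannot hold in this nondegenerate case. We make no use of that bound.

## 5. PROOFS

**5.1. Notation and two tools.** In 5.1–5.4 we assume A-dep and A-glob. The letters $C,c$ denote positive constants independent of $n$ and $N$. We write $A\preceq B$ if $A\le C_\varepsilon n^\varepsilon B$ for every $\varepsilon>0$.

In case (I) fix $p\in(2,\min(3,2a))$. In case (II), $p>2$ is arbitrary. In both cases $\sum_q\theta_q^{2/p}<\infty$. Since $H$ is bounded,

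$$|Z_n|\le R_n:=C\Big(1+\sum_{k\le n}\gamma_k\Big).$$

Fix $b\in(1/2,\alpha)$ and consider a block $[n,n+m]$ with $m=\lceil n^b\rceil\le n$. The three quantities

$$\Delta=m\gamma_n,\qquad s=\gamma_n\sqrt m,\qquad \bar r=n^{-\rho}\sqrt m$$

are bounded, and $s\le\Delta$. For $0\le t\le m$ define $y_t(z)$ and $P_t(z)$ by

$$\dot y_t=\gamma(n+t)h(y_t),\quad y_0=z,\qquad \dot P_t=-\gamma(n+t)P_t\nabla h(y_t),\quad P_m=I.$$

Since $\Delta$ is bounded, so are $P_t$, $P_t^{-1}$ and each $z$-derivative of positive order of $y_t$ and $P_t$. Put

$$\xi_i(z)=\frac{\gamma_{n+i-1}}{\gamma_n}P_i\,\bar H(y_{i-1},X_{n+i}),\qquad W(z)=\frac1{\sqrt m}\sum_{i=1}^m\xi_i(z),$$

$$\Sigma(z)=\frac1{s^2}\int_0^m\gamma(n+t)^2P_t\Gamma(y_t)P_t^T\,dt .$$

When the argument $z$ is omitted, it is $Z_n$.

By (4), the series defining $\Gamma$ and its derivatives converge uniformly. Hence $\sigma$ and $\Sigma$ are smooth, bounded together with their derivatives, and uniformly positive definite.

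As a function of the input variable, $\xi_i(z)$ changes by $O(1/m)$ when $i$ increases by one, both in supremum norm and in Lipschitz constant. Replacing the $k$-th function by the $i$-th in $\mathbb E\,\xi_i(z)\xi_k(z)^T$ therefore costs $O(\theta_{|k-i|}|k-i|/m)$. Summing gives

$$|\mathrm{Cov}\,W(z)-\Sigma(z)|\le\frac Cm+C\sum_{k\ge1}\min(1,k/m)\,\theta_k.\tag{9}$$

This is $O(m^{-c})$ in case (I) and $O(1/m)$ in case (II).

**LEMMA 5.1.** *Let $\mathbb Ef_i(z,X_0)=0$. Suppose that $f_i$ and each of its $z$-derivatives are bounded and Lipschitz in $x$, uniformly in $i,n,z$. Then*

$$\Big\|\sum_{k<i\le l}f_i(z,X_{n+i})\Big\|_p\le C\sqrt{l-k},\qquad\Big\|\sup_{|z|\le R_n}\max_{l\le m}\Big|\sum_{i\le l}f_i(z,X_{n+i})\Big|\Big\|_p\preceq\sqrt m .$$

*Proof.* For centered adapted real variables $u_i$, the inequality of Dedecker and Doukhan [8], also used in [9, Section 7.3], reads

$$\Big\|\sum_iu_i\Big\|_p^2\le2p\sum_i\max_{l\ge i}\Big\|u_i\sum_{k=i}^l\mathbb E(u_k\mid\mathcal F_i)\Big\|_{p/2}.$$

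In our case, boundedness and (4) show that a conditional expectation at lag $q$ has $L^{p/2}$ norm at most $C\theta_q^{2/p}$. This proves the first bound.

As $p>2$, dyadic chaining bounds the maximum over $l$ by $C\sqrt m$ in $L^p$. The same holds for the $z$-derivatives. Sobolev's inequality on $O(R_n^d)$ unit balls then gives the bound $CR_n^{d/p}\sqrt m$ for the supremum. In case (I), $R_n=O(1+\log n)$. In case (II), apply this bound with an arbitrarily large exponent. ∎

Call a quantity *moderate* if it is bounded by a constant times a fixed power of $n$. Call a random variable *negligible* if its $L^1$ norm is $O(n^{-A})$ for every $A$.

**LEMMA 5.2.** *In case (II), let $q=\lceil n^\varepsilon\rceil$ and $k\ge n$. Let $U(z)$ be a vector of fixed dimension, which is a function of $z$ and $X_{k+q},\dots,X_{k+q+m}$ with moderate supremum norm and Lipschitz constant. Let $\lambda_z$ be its law. Let $F$ be an $\mathcal F_k$-measurable random function with moderate supremum norm and Lipschitz constant on a cube containing the range of $U$. Then*

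$$\mathbb E\big(F(U(Z_n))\mid\mathcal F_k\big)-\int F\,d\lambda_{Z_n}$$

*is negligible.*

*Proof.* Replace $Z_n$ by the nearest point of a grid of mesh $n^{-A}$. Replace $F$ by its multilinear interpolation on a grid of the same mesh. The error is $O(n^{C-A})$, with $C$ independent of $A$.

What remains is bounded by a moderate multiple of a sum of moderately many terms

$$\big|\mathbb E\big(\chi(U(z))\mid\mathcal F_k\big)-\mathbb E\chi(U(z))\big|.$$

Here $z$ is a grid point and $\chi$ is a deterministic interpolation function. By (4), the $L^1$ norm of each term is at most a moderate multiple of $\theta_q$, which decays faster than every power of $n$. ∎

**5.2. Linearization on a block.** Put $Y_i=Z_{n+i}-y_i$ and $Y^*=\max_{i\le m}|Y_i|$.

**LEMMA 5.3.** *We have $\|Y^*\|_p\preceq s$. Moreover $\|Y_m-sW\|_2\preceq s(\Delta+\bar r)$ in case (I), and $\|Y_m-sW\|_2\preceq s(s+\bar r)$ in case (II).*

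*Proof.* We have $Y_0=0$ and $|Y_{i+1}-Y_i|\le C\gamma_n$, so $Y^*\le C$. By Taylor's formula,

$$Y_{i+1}=Y_i+\gamma_{n+i}\big[\bar H(y_i,X_{n+i+1})+\nabla H(y_i,X_{n+i+1})Y_i\big]+O\big(\gamma_n|Y_i|^2+\gamma_n^2+\gamma_nn^{-\rho}\big).$$

Gronwall's lemma and Lemma 5.1 give $\|Y^*\|_p\preceq s+s^2+s\bar r\le Cs$.

Multiply the expansion by $P_{i+1}$, use $P_i=P_{i+1}(I+\gamma_{n+i}\nabla h(y_i))+O(\gamma_n^2)$, and sum over $i$. With $M_i=\gamma_{n+i}P_{i+1}\nabla\bar H(y_i,X_{n+i+1})$, we obtain

$$Y_m=sW+\sum_{i<m}M_iY_i+O\big(\Delta (Y^*)^2+s^2+s\bar r\big).\tag{10}$$

In case (I), Abel summation bounds the sum in (10) by $C\Delta\max_l|\sum_{i<l}M_i|$. By Lemma 5.1 its $L^2$ norm is $\preceq\Delta s$. Also $\Delta (Y^*)^2\le C\Delta Y^*$, and the claim follows.

In case (II), $\|(Y^*)^2\|_2\preceq s^2$. With $q=\lceil n^\varepsilon\rceil$,

$$\sum_{i<m}M_iY_i=\sum_{q\le i<m}M_iY_{i-q}+O(qs^2).$$

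If $l>i+q$, Lemma 5.2 at time $n+l-q$, with $U=M_l$, shows that $\mathbb E\langle M_iY_{i-q},M_lY_{l-q}\rangle$ is negligible. Each of the $O(mq)$ remaining pairs contributes at most $C\gamma_n^2\,\mathbb E(Y^*)^2$. So the sum in (10) has $L^2$ norm $\preceq qs^2$. As $\varepsilon$ is arbitrary, the claim follows. ∎

**5.3. Conditional Gaussian approximation.** Let $\mu$ be the conditional law of $W$ given $\mathcal F_n$. Let $\mathcal W$ denote the quadratic Wasserstein distance, and write $\mathbb E'=\mathbb E(\,\cdot\mid\mathcal F_n)$.

**LEMMA 5.4.** *We have $\mathbb E\,\mathcal W^2(\mu,\mathcal N(0,\Sigma))\preceq m^{-\kappa}$. In case (I), $\kappa>0$ does not depend on $b$. In case (II), $\kappa=1$.*

We may assume that $n$ is large.

*Proof in case (I).* Fix $z$. Split $\{1,\dots,m\}$ into alternating gaps of length $\lceil m^{1/2}\rceil$ and groups of length $\lceil m^{3/4}\rceil$, beginning with a gap. Let $W_l$ be the contribution of the $l$-th group to $W(z)$. The gaps contribute $O(m^{-1/8})$ in $L^2$. Successive conditioning and (4) give, for $t\in\mathbb R^d$,

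$$\Big\|\mathbb E'\prod_le^{i\langle t,W_l\rangle}-\prod_l\mathbb Ee^{i\langle t,W_l\rangle}\Big\|_1\le C|t|\,m^{(1-a)/2}.$$

Lemma 5.1 gives $\sum_l\mathbb E|W_l|^p\le Cm^{-(p-2)/8}$. By (4) and (9), $\sum_l\mathrm{Cov}\,W_l=\Sigma(z)+O(m^{-c})$. Lyapunov's expansion of the product therefore yields

$$\big\|\mathbb E'e^{i\langle t,W(z)\rangle}-e^{-t^T\Sigma(z)t/2}\big\|_1\le C(1+|t|)^4m^{-c}.\tag{11}$$

By Lemma 5.1, $\|\sup_{|z|\le R_n}|\nabla W(z)|\|_1\preceq1$. Approximate $Z_n$ on a grid of mesh $\eta$ and sum (11) over the grid. At $z=Z_n$, the left side of (11) is then $\preceq(1+|t|)^4(\eta+\eta^{-d}m^{-c})$. Hence (11) holds at $z=Z_n$, with a smaller $c$.

Convolve $\mu$ and $\mathcal N(0,\Sigma)$ with $\mathcal N(0,L^{-2}I)$, where $L\ge1$. This moves each law by $O(1/L)$ in $\mathcal W$. By Fourier inversion, the supremum of the difference of the two densities has expectation at most $CL^{d+4}m^{-c}$.

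Now use $\mathcal W^2(\nu,\nu')\le2\int|x|^2\,d|\nu-\nu'|$ ([23], Theorem 6.15), and split the integral at $|x|=L$. Since $\mathbb E|W|^p\preceq1$,

$$\mathbb E\,\mathcal W^2(\mu,\mathcal N(0,\Sigma))\preceq L^{-2}+L^{2d+6}m^{-c}+L^{2-p}.$$

Take for $L$ a small power of $m$. All exponents depend only on $a$, $p$ and $d$. ∎

*Proof in case (II).* Let $q=\lceil n^\varepsilon\rceil$ with $\varepsilon$ small. Put $\zeta_i=m^{-1/2}\Sigma^{-1/2}\xi_i$ for $2q<i\le m$, and $\zeta_i=0$ otherwise. The sum $S=\sum_i\zeta_i$ differs from $\Sigma^{-1/2}W$ by $O(q/\sqrt m)$, and $|S|\le C\sqrt m$. It suffices to compare the conditional law $\nu$ of $S$ with $\mathcal N(0,I)$.

*Step 1: reduction to Fisher information.* Let $G$ be an independent standard Gaussian vector. For $u>0$ put $v=\sqrt{1-e^{-2u}}$, and let $\nu_u$ be the conditional law of $e^{-u}S+vG$. Let $\phi$ be the gradient of the logarithm of its density with respect to $\mathcal N(0,I)$, and put $\mathcal I_u=\int|\phi|^2d\nu_u$. By [18], Lemma 2,

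$$\mathcal W(\nu_{u_0},\mathcal N(0,I))\le\int_{u_0}^\infty\mathcal I_u^{1/2}\,du.\tag{12}$$

Take $u_0=q^2/m$. The obvious coupling gives $\mathcal W(\nu,\nu_{u_0})\le Cq^2/\sqrt m$.

Fix $u\ge u_0$, so that $v\ge cq/\sqrt m$. Integrating over $G$ only, define

$$\psi(w)=\mathbb E_G\,\phi(e^{-u}w+vG),\qquad\Psi(w)=\big(\mathbb E_G|\phi(e^{-u}w+vG)|^2\big)^{1/2}.$$

We have $\mathcal I_u=\int(\langle x,\phi\rangle-\operatorname{div}\phi)\,d\nu_u$. Integration by parts in $G$ turns this into

$$\mathcal I_u=e^{-u}\,\mathbb E'\big[\langle S,\psi(S)\rangle-\operatorname{div}\psi(S)\big].\tag{13}$$

Differentiate the Gaussian kernel at $w'$, and apply the Cauchy–Schwarz inequality with respect to the kernel at $w$. This gives

$$|\nabla^k\psi(w')|\le Cv^{-k}\Psi(w)\quad\text{for }k\le2,\ |w'-w|\le Cv.\tag{14}$$

Also $\mathbb E'\Psi(S)\le\mathcal I_u^{1/2}$.

The density of $\nu_u$ is a mixture of Gaussian densities with variance $v^2$ and centers of norm $O(\sqrt m)$. Thus $|\phi(x)|\le v^{-2}(|x|+C\sqrt m)$. Consequently $\psi$, $\nabla\psi$ and $\nabla^2\psi$ are moderate on balls of radius $O(\sqrt m)$, uniformly in $u\ge u_0$.

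*Step 2: local expansion.* Put $S_i=\sum_{|k-i|<q}\zeta_k$ and $T_i=\sum_{|k-i|<2q}\zeta_k$. Both are $O(q/\sqrt m)$, hence $O(v)$. By Taylor's formula and (14),

$$\mathbb E'\langle\zeta_i,\psi(S)\rangle=\mathbb E'\langle\zeta_i,\psi(S-S_i)\rangle+\mathbb E'\langle\zeta_iS_i^T,\nabla\psi(S-T_i)\rangle+O\big(q^2m^{-3/2}v^{-2}\mathcal I_u^{1/2}\big).\tag{15}$$

Let $i>2q$. In the first term on the right, apply Lemma 5.2 at time $n+i$ to integrate out $\sum_{k\ge i+q}\zeta_k$. Then apply it at time $n+i-q$ to integrate out $\zeta_i$. Since $\zeta_i(z)$ is centered, this term is negligible.

In the second term, integrate out $\sum_{k\ge i+2q}\zeta_k$ at time $n+i+q$, and then $\zeta_iS_i^T$ at time $n+i-2q$. The first of these operations also applies to $\mathbb E'\nabla\psi(S-T_i)$. So, up to a negligible variable, the second term equals

$$\langle\Lambda_i(Z_n),\mathbb E'\nabla\psi(S-T_i)\rangle,\qquad\text{where }\Lambda_i(z)=\mathbb E\,\zeta_i(z)S_i(z)^T.$$

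By (14), we may replace $S-T_i$ by $S$ here, with an error of the same order as that in (15).

*Step 3: summation.* By (4) and (9), $\sum_i\Lambda_i=I+O(q/m)$. Sum (15) over $i$ and insert the result in (13). The divergence terms cancel, leaving

$$\mathcal I_u\le e^{-u}\big(Cq^2m^{-1/2}v^{-2}\mathcal I_u^{1/2}+\mathcal R_u\big),$$

where $\mathcal R_u\ge0$ is negligible uniformly in $u\ge u_0$. Therefore

$$\mathcal I_u^{1/2}\le Ce^{-u}v^{-2}q^2m^{-1/2}+e^{-u/2}\mathcal R_u^{1/2}.$$

By (12) and Minkowski's inequality, $\|\mathcal W(\nu,\mathcal N(0,I))\|_2\le Cq^2m^{-1/2}\log m$. Since $\varepsilon$ is arbitrarily small, the lemma follows. ∎

**5.4. Proof of Theorem 2.1.** Choose $b\in(1/2,\alpha)$, with $b(1+\kappa)>1$. Put $n_0=N$ and $n_{j+1}=n_j+m_j$, where $m_j=\lceil n_j^b\rceil$. An index $j$ refers to the block starting at $n_j$. Note that $s_{j+1}\asymp s_j$. Set

$$\omega_j=\Delta_j+m_j^{-\kappa/2}+\bar r_j\ \text{ in case (I)},\qquad\omega_j=s_j+m_j^{-1/2}+\bar r_j\ \text{ in case (II)}.$$

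In both cases $s_j\le\omega_j$. There are $O(n^{1-b})$ blocks starting in $[n,2n]$. The sum of their $\omega_j^2$ is $O(n^{b-1}+n^{1-b-b\kappa}+n^{1-2\rho})$ in case (I), and $O(n^{1-2\alpha}+n^{1-2b}+n^{1-2\rho})$ in case (II). Thus

$$\sum_{j:\ n\le n_j\le2n}\omega_j^2\le Cn^{-c}.\tag{16}$$

*Construction of a Brownian motion.* For each block, adjoin a uniform variable and a Brownian path, independent of each other and of everything else. Let $\mathcal G_j$ be generated by $\mathcal F_{n_j}$ and the auxiliary variables of the earlier blocks. The law of $W_j$ given $\mathcal G_j$ is still $\mu_j$.

Optimal couplings can be selected measurably ([23], Corollary 5.22). Using the uniform variable, we obtain a $\mathcal G_{j+1}$-measurable vector $G_j$ whose law given $\mathcal G_j$ is $\mathcal N(0,\Sigma_j)$, with $\|W_j-G_j\|_2\preceq m_j^{-\kappa/2}$. By Lemma 5.3,

$$\|Z_{n_{j+1}}-y_{m_j}-s_jG_j\|_2\preceq s_j\omega_j.\tag{17}$$

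Using the auxiliary path, sample $(B^j_t)_{t\le m_j}$ from Wiener measure conditioned on

$$\int_0^{m_j}\gamma(n_j+t)P_t\sigma(y_t)\,dB^j_t=s_jG_j.\tag{18}$$

Given $\mathcal G_j$, the right side of (18) has exactly the law that the left side has under Wiener measure. Hence $B^j$ is a standard Brownian motion independent of $\mathcal G_j$. It is also $\mathcal G_{j+1}$-measurable.

Let $B$ be the concatenation of these paths. It is a Brownian motion for the filtration that equals $\mathcal G_j\vee\sigma(B^j_u,u\le t)$ at time $n_j+t$, for $0\le t<m_j$.

*Construction of $V$.* Put $V_N=Z_N$. Suppose $V$ has been defined up to time $n_j$, and let $e_j=V_{n_j}-Z_{n_j}$. This vector is $\mathcal G_j$-measurable. On $[0,m_j]$ solve

$$dU_t=\gamma(n_j+t)\Big[h(U_t)\,dt+\sigma\big(U_t+(1-t/m_j)e_j\big)\,dB^j_t\Big],\qquad U_0=Z_{n_j},$$

and set $V_{n_j+t}=U_t+(1-t/m_j)e_j$. In this way the error inherited from one block is removed during the next, before the flow can amplify it.

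The process $V$ is continuous and satisfies

$$dV_t=\gamma(t)\big[h(V_t)\,dt+\sigma(V_t)(dB_t+\beta_t\,dt)\big],\tag{19}$$

where, on the $j$-th block,

$$\beta=\sigma(V)^{-1}\Big[h(U)-h(V)-\frac{e_j}{m_j\gamma(\cdot)}\Big].$$

The process $\beta$ is adapted. Since $\Delta_j$ is bounded, $|\beta|\le C|e_j|/\Delta_j$, and so

$$\int_{n_j}^{n_{j+1}}|\beta_t|^2dt\le C|e_j|^2/s_j^2.\tag{20}$$

*Size of the errors.* Let $U^*=\sup_{t\le m_j}|U_t-y_t|$. As $\sigma$ is bounded, the Burkholder and Gronwall inequalities give $\|U^*\|_k\le C_ks_j$ for every $k$. With Lemma 5.3, this gives

$$\|e_{j+1}\|_p\preceq s_j.\tag{21}$$

Itô's formula for $P_t(U_t-y_t)$ gives

$$U_{m_j}-y_{m_j}=\int_0^{m_j}\gamma(n_j+t)P_t\sigma(V_{n_j+t})\,dB^j_t+O\big((U^*)^2\big).$$

Comparing with (18), we get

$$\|U_{m_j}-y_{m_j}-s_jG_j\|_2\le Cs_j\big(s_j+\|e_j\|_2\big).\tag{22}$$

By (17), (21) and (22), $\|e_{j+1}\|_2\preceq s_j\omega_j$. Recall that $e_0=0$. Summing (20) over dyadic ranges and using (16), we find

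$$\mathbb E\int_N^\infty|\beta_t|^2dt\le CN^{-\delta}$$

for some $\delta>0$.

*Proof of (6).* For a Brownian motion $B$ and an adapted drift $\beta$, the law of $\tilde B=B+\int\beta\,dt$ has relative entropy at most $\frac12\mathbb E\int|\beta|^2dt$ with respect to Wiener measure ([16], Proposition 1). Apply this conditionally on $Z_N$.

By (19), $V$ is the image of $(Z_N,\tilde B)$ under the solution map of (3). Indeed, that map is the limit in probability of the Euler schemes. This convergence persists under an absolutely continuous change of law, and the Euler schemes driven by $\tilde B$ converge to $V$. Relative entropy does not increase under measurable maps, so (6) follows.

*Proof of (5).* On the $j$-th block, $|Z_n-V_n|\le Y^*+U^*+|e_j|$. The $L^p$ norm of the right side is $\preceq s_j=(\gamma_{n_j}\Delta_j)^{1/2}$. By Markov's inequality, the probability that the bound in (5) is violated in some block starting in $[n,2n]$ is

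$$\preceq n^{1-b}\,n^{\delta p-(\alpha-b)p/2}.$$

The exponent is negative for small $\delta$. In case (I) this is because $\alpha=1$ and $p>2$. In case (II) we first take $p$ large. Summing over dyadic ranges, and decreasing $\delta$ if necessary, gives (5). ∎

**5.5. Proof of Proposition 2.3.** Let the $X_n$ be independent and uniform on the unit circle. Put

$$H(z,x)=h(z)+x,\qquad h(z)=\frac{2(-z_2,z_1)}{\sqrt{1+|z|^2}}.$$

Then $\Gamma=I/2$ and A-glob holds. Let $A=\{\liminf|z_n|>0\}$.

Since $\langle z,h(z)\rangle=0$, the modulus of the diffusion is a two-dimensional Bessel process run with the clock $\frac12\int\gamma^2$, which diverges. Hence $\liminf|V_t|=0$. The oscillation of $V$ on $[n,n+1]$ tends to zero a.s., so $\mathbb Q_N(A)=0$.

For the algorithm, put $u=|Z_n|^2$ and

$$D=|Z_{n+1}|^2-u=2\gamma_n\langle Z_n,X_{n+1}\rangle+\gamma_n^2|h(Z_n)+X_{n+1}|^2.$$

As $u\to\infty$, uniformly in $n$, we have $\mathbb E'D=\gamma_n^2(5+o(1))$ and $\mathbb E'[D^2/(u+D)]=\gamma_n^2(2+o(1))$. Now

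$$\frac1{u+D}=\frac1u-\frac1{u^2}\Big(D-\frac{D^2}{u+D}\Big).$$

So, for large $L$, the sequence $|Z_n|^{-2}$ is a supermartingale until $Z_n$ enters the disc of radius $L$. If $|Z_N|=2L$, the probability of ever entering that disc is at most $1/4$. ∎

**5.6. Localization.** Assume A-dep and A-loc, and let $\Gamma$ be positive definite on a compact set $K$. Choose a smooth compactly supported $\chi$, with $0\le\chi\le1$, equal to one on a neighbourhood $O$ of $K$, and such that $\Gamma$ is positive definite on its support. Adjoin an independent i.i.d. sequence $(w_n)$, uniform on $\{-1,1\}^d$, and put

$$\tilde H(z,(x,w))=\chi(z)H(z,x)+(1-\chi(z))w.$$

The input $(X_n,w_n)$ satisfies (4) for the enlarged filtration. The function $\tilde H$ satisfies A-glob, with mean field $\chi h$ and covariance $\chi^2\Gamma+(1-\chi)^2I$.

Start the modified algorithm at time $N$ from $Z_N\mathbf 1_{\{Z_N\in O\}}$, with the same remainders. It coincides with $(Z_n)$ on the event $\{Z_n\in O\text{ for all }n\ge N\}$. Corollary 2.2 and a union over $N$ give the following principle.

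**(L)** *Let $A$ be an asymptotic set whose sequences eventually stay in $O$. If $A$ is null for the modified diffusion from every initial time and point, then $\mathbb P(Z\in A)=0$.*

We use four standard properties of this diffusion, which has smooth bounded coefficients and is uniformly elliptic.

- It generates a stochastic flow of diffeomorphisms [13].
- Its position has a density at every time after the initial one.
- That position is independent of the subsequent flow.
- The martingale $\int\gamma\sigma(V)\,dB$ converges a.s. In particular $(V_t)$ and $(V_n)$ have the same limit points.

**5.7. Proof of Theorem 3.1.** Localize around $K$. Let $\eta$ be given by Lemma 6.1 below for the modified field, and small enough that the $\eta$-neighbourhood of $K$ lies in $O$.

Define $t_k$ by $\int_N^{t_k}\gamma=k\tau$, and let $F_k$ be the stochastic flow from $t_k$ to $t_{k+1}$. Apply the Burkholder and Gronwall inequalities to (3) and to its variational equations, and then Sobolev's inequality. On any fixed ball this gives

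$$\mathbb E\|F_k-f\|_{C^1}^2\le C\int_{t_k}^{t_{k+1}}\gamma(t)^2dt.$$

The right side is summable, so $F_k\to f$ in $C^1$ on that ball a.s.

Suppose that $\limsup\mathrm{dist}(V_n,K)<\eta$. Then, for some $k\ge1$, the maps $(F_l)_{l\ge k}$ satisfy the hypothesis of Lemma 6.1, and $V_{t_k}$ belongs to the Lebesgue null set that they determine. But $V_{t_k}$ has a density and is independent of these maps. By Fubini's theorem the event has probability zero. Principle (L) now proves the first assertion.

The space of compact sets is separable for the Hausdorff distance. Hence countably many open balls, with centers $K$ and radii $\eta(K)$, cover the family of all traps in question. Convergence to a member of such a ball implies $\limsup\mathrm{dist}(Z_n,K)<\eta(K)$. This proves the second assertion. ∎

**5.8. Proof of Corollary 3.2.** Localize around the closed ball of integer radius $L$. Since $\int\gamma\sigma(V)\,dB$ converges, a bounded path of the diffusion is, in the time scale $\int\gamma$, an asymptotic pseudotrajectory of its mean field. Its limit set is therefore connected, invariant and internally chain recurrent [2].

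On $\{\limsup|V_n|<L\}$, this limit set lies in one of the given hyperbolic pieces. By (L), the same holds for $(Z_n)$. A piece that is not an attractor is a trap, and Theorem 3.1 excludes it. Let $L\to\infty$. ∎

**5.9. Proof of Proposition 4.1.** Here we localize by replacing $h$ with $\chi h$ and keeping the noise. Principle (L) remains valid, and $\sigma$ is constant. We may assume that $\operatorname{div}h\ge0$ on $O$. By Liouville's formula, the stochastic flow has Jacobian at least one along orbits that stay in $O$.

Fix an integer time $k$ and the Brownian path after $k$. Let $A$ be the set of points whose orbits from time $k$ stay in $O$ and converge to $K$. Let $K^\varepsilon$ be the $\varepsilon$-neighbourhood of $K$. The points of $A$ whose orbits stay in $K^\varepsilon$ from time $t$ on form a set of volume at most $\mathrm{vol}(K^\varepsilon)$. These sets increase to $A$ as $t\to\infty$. Letting $\varepsilon\to0$ gives $\mathrm{vol}(A)=0$. Conclude by Fubini's theorem and (L), as in 5.7. ∎

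**5.10. Proof of Proposition 4.2.** Localize around $z^*$. The proof of (22), with $e_j=0$, applies to the diffusion itself. It uses only $m\le n$ and $m\gamma_n\le C$, so we may take $m=\lfloor n^\alpha\rfloor$. Then $s\asymp\sqrt{\gamma_n}$.

Given the past at time $n$, the vector $(V_{n+m}-y_m(V_n))/s$ is thus within $O(s)$ in $L^2$ of a uniformly nondegenerate Gaussian vector. For each $L$ and all large $n$, the conditional probability of $|V_{n+m}-z^*|>L\sqrt{\gamma_{n+m}}$ is therefore at least some $c(L)>0$.

By the conditional Borel–Cantelli lemma along consecutive blocks, the asymptotic set $\{z_n-z^*=O(\sqrt{\gamma_n})\}$ is null for the diffusion. Apply (L). ∎

## 6. APPENDIX

**LEMMA 6.1.** *Let $K$ be a trap of a smooth flow on $\mathbb R^d$, with $f=\varphi_\tau$ as in Section 3. There is $\eta>0$ with the following property. Let $F_0,F_1,\dots$ be $C^1$ diffeomorphisms that are $\eta$-close to $f$ in $C^1$ on the unit neighbourhood of $K$. Then the set of points $z_0$ whose orbit $z_{k+1}=F_k(z_k)$ stays within $\eta$ of $K$ has Lebesgue measure zero.*

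*Proof.* Choose $\varepsilon>0$ such that the supremum in (8) is less than $-3\varepsilon$. Let $\ell=\dim E_x$, and define the cones

$$\mathcal C_x=\{v+w:\ v\in E_x,\ w\in E'_x,\ |w|\le\omega|v|\}.$$

By (7), $\nabla f(x)$ maps $\mathcal C_x$ into the cone of aperture $\omega/2$ at $f(x)$. Take $\omega$ small. By compactness there is $\eta_0>0$ such that, whenever $x,x'\in K$, $|x'-f(x)|\le\eta_0$ and $\|M-\nabla f(x)\|\le\eta_0$,

$$M\mathcal C_x\subset\mathcal C_{x'},\qquad|\det M|_D|\ge e^{-\varepsilon}J(x)\tag{23}$$

for every $\ell$-dimensional subspace $D\subset\mathcal C_x$.

Choose $\eta_1\le\min(1/4,\eta_0/8)$ so small that $x\in K$ and $|z-x|\le2\eta_1$ imply

$$|f(z)-f(x)|\le\eta_0/4,\qquad\|\nabla f(z)-\nabla f(x)\|\le\eta_0/2.$$

By the variational principle ([24], Chapter 9), the supremum in (8) is the topological pressure of $-\log J$. So there are $T\ge1$ and a finite $(T,\eta_1)$-spanning set $\mathcal S\subset K$ with

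$$\sum_{x\in\mathcal S}\ \prod_{i<T}J(f^ix)^{-1}\le e^{-2\varepsilon T}.\tag{24}$$

Finally choose $\eta\le\eta_1$ so small that any $T$ consecutive steps of a perturbed orbit, begun within $\eta$ of $K$, stay within $\eta_1$ of an $f$-orbit in $K$.

An orbit that stays within $\eta$ of $K$ then has an itinerary $x^0,x^1,\dots$ in $\mathcal S$. This means that the points $p_{lT+i}=f^ix^l$, $0\le i<T$, satisfy $|z_k-p_k|\le2\eta_1$. It follows that $|p_{k+1}-f(p_k)|\le\eta_0$.

Fix $x^0$ and an affine plane $\Pi$ parallel to $E_{x^0}$. Given an itinerary $x^0,\dots,x^l$, let $A$ be the set of $z_0\in\Pi$ with $|z_k-p_k|\le2\eta_1$ for $k\le lT$.

For two orbits starting in $A$, we have $z_{k+1}-z'_{k+1}=M(z_k-z'_k)$, where $M$ is the average of $\nabla F_k$ on the segment joining $z_k$ and $z_k'$. This matrix is within $\eta_0$ of $\nabla f(p_k)$. By (23), $z_k-z'_k\in\mathcal C_{p_k}$ for all $k\le lT$. The image of $A$ at time $lT$ is therefore an $\omega$-Lipschitz graph over a bounded subset of $E_{x^l}$. Its $\ell$-dimensional Hausdorff measure is bounded by a constant.

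Apply (23) also to the tangent maps. The area formula then gives

$$\mathrm{vol}_\Pi(A)\le Ce^{\varepsilon lT}\prod_{k<lT}J(p_k)^{-1}.$$

By (24), the sum of these bounds over $x^1,\dots,x^l$ is at most $C|\mathcal S|e^{-\varepsilon lT}$, which tends to zero. Thus the trapped points whose itinerary begins with $x^0$ meet each plane $\Pi$ in a null set. Fubini's theorem and a union over $x^0\in\mathcal S$ complete the proof. ∎

## REFERENCES

[1] A. D. Barbour, M. Karoński and A. Ruciński, *A central limit theorem for decomposable random variables with applications to random graphs*, J. Combin. Theory Ser. B 47 (1989), pp. 125–145.

[2] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.

[3] M. Benaïm and M. Faure, *Stochastic approximation, cooperative dynamics and supermodular games*, Ann. Appl. Probab. 22 (2012), pp. 2133–2164.

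[4] M. Benaïm and M. W. Hirsch, *Dynamics of Morse–Smale urn processes*, Ergodic Theory Dynam. Systems 15 (1995), pp. 1005–1030.

[5] T. Bonis, *Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem*, Probab. Theory Related Fields 178 (2020), pp. 827–860.

[6] R. Bowen and D. Ruelle, *The ergodic theory of Axiom A flows*, Invent. Math. 29 (1975), pp. 181–202.

[7] O. Brandière and M. Duflo, *Les algorithmes stochastiques contournent-ils les pièges ?*, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996), pp. 395–427.

[8] J. Dedecker and P. Doukhan, *A new covariance inequality and applications*, Stochastic Process. Appl. 106 (2003), pp. 63–80.

[9] P. Doukhan and O. Brandière, *Dependent noise for stochastic algorithms*, Probab. Math. Statist. 24 (2004), pp. 381–399.

[10] X. Fang and Y. Koike, *From p-Wasserstein bounds to moderate deviations*, Electron. J. Probab. 28 (2023).

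[11] Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu, *Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation*, Commun. Math. Sci. 18 (2020), pp. 163–188.

[12] M. Hairer, J. C. Mattingly and M. Scheutzow, *Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations*, Probab. Theory Related Fields 149 (2011), pp. 223–259.

[13] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[14] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition, Springer, 2003.

[15] M. Ledoux, I. Nourdin and G. Peccati, *Stein's method, logarithmic Sobolev and transport inequalities*, Geom. Funct. Anal. 25 (2015), pp. 256–306.

[16] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013), pp. 885–899.

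[17] A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782 (2026).

[18] F. Otto and C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal. 173 (2000), pp. 361–400.

[19] M. Pelletier, *On the almost sure asymptotic behaviour of stochastic algorithms*, Stochastic Process. Appl. 78 (1998), pp. 217–244.

[20] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab. 18 (1990), pp. 698–712.

[21] J. Qiu, B. Ma, A. Milzarek and J. Zhang, *Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework*, arXiv:2608.03001 (2026).

[22] O. Raimond and P. Tarrès, *Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes*, arXiv:2311.02978 (2023).

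[23] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[24] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[25] L.-S. Young, *Some large deviation results for dynamical systems*, Trans. Amer. Math. Soc. 318 (1990), pp. 525–543.
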